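# ON THE VALIDITY OF SINGLE-SCENARIO OPTIMALITY THEOREMS FOR ROBUST OPTIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Lee and Sơn for nonsmooth robust problems uses one worst-case scenario per constraint. It is stated for an arbitrary Banach space and for convex, sequentially compact uncertainty sets. We show that it is false in this generality, and ask on which spaces it is true. It fails, even approximately, on every space without Corson's property (C), for instance on $L^\infty[0,1]$. On a space with weak\* sequentially compact dual ball, it holds if and only if every weak\* sequentially closed convex subset of that ball is weak\* closed. Under the Proper Forcing Axiom it holds on a Banach space if and only if the space has property (C); under Jensen's principle $\diamondsuit$ this equivalence is false. Without additional axioms, we also characterize the spaces on which the rule holds for smooth constraints, and the uncertainty sets in locally convex spaces for which it holds on every Banach space.

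*2020 Mathematics Subject Classification.* 90C17, 90C46, 46B26, 03E35.

*Key words and phrases.* robust optimization problem, Lagrange multipliers, generalized gradients, sequential compactness, Corson's property (C).

## 1. Introduction

Let $X$ be a real Banach space, and consider the robust optimization problem

$$(\mathrm{RP})\qquad \inf\{f(x)\mid g_i(x,v_i)\le 0\ \text{ for all } v_i\in\mathcal V_i,\ i=1,\dots,m\}.$$

Here $f$ is locally Lipschitz, and the $i$th constraint must withstand every scenario $v_i$ in an uncertainty set $\mathcal V_i$.

Multiplier rules for such problems normally mix the gradients of many scenarios. For differentiable data, Jeyakumar, Li and Lee [12] showed that one scenario per constraint is enough when $\mathcal V_i$ is convex and $g_i(x,\cdot)$ is concave. Lee and Sơn [13, Theorem 3.3] stated a nonsmooth version for arbitrary $X$ and sequentially compact $\mathcal V_i$. It asserts that at a local minimizer $x^*$ there are worst-case scenarios $v_i$ and numbers $\lambda_0,\dots,\lambda_m\ge0$ with sum one such that

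$$0\in\lambda_0\partial f(x^*)+\sum_{i=1}^m\lambda_i\partial_xg_i(x^*,v_i),\qquad \lambda_ig_i(x^*,v_i)=0\quad(i=1,\dots,m).\tag{1}$$

We call this assertion the *single-scenario rule*. For later related results in finite dimensions, see [3, 11].

The examples in [13] test the hypotheses of convexity and concavity. We examine instead the combination of an arbitrary Banach space with a merely sequentially compact uncertainty set. The proof in [13] needs a certain convex subset of $X^*$ to be weak\* closed, and verifies this along sequences only. The gap cannot be filled: Example 4.1 is a linear counterexample. This raises a question which does not seem to have been considered: *on which Banach spaces is the single-scenario rule true?*

The answer involves three properties of $X$.

- **(C)** Every family of closed convex subsets of $X$ with empty intersection has a countable subfamily with empty intersection (Corson [5]).
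- **($\mathcal E'$)** Every weak\* sequentially closed convex subset of the dual unit ball is weak\* closed (see [14]).
- **(S)** Every weak\* sequentially compact convex subset of $X^*$ is weak\* closed.

With the hypotheses on the data made precise in Section 2, our results are as follows.

1. Property ($\mathcal E'$) implies the rule, and the rule implies (C) and (S). If the dual ball is weak\* sequentially compact, as it is for every Asplund space, the rule is equivalent to ($\mathcal E'$) (Theorem 3.6).
2. Under the Proper Forcing Axiom (PFA), the rule is equivalent to (C) on every Banach space. Under $\diamondsuit$, it fails on an Asplund space with (C) (Theorem 3.6 and Example 4.4).
3. In ZFC, the rule for smooth constraints is equivalent to (S), and the rule for one fixed uncertainty set $\mathcal V_0$ is equivalent to (C) (Theorem 3.6). In particular, on $L^\infty[0,1]$ the smooth rule is true and the nonsmooth rule is false.
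4. On every space without (C), there is a strictly feasible convex problem with $2$-Lipschitz data in which the residual of (1) is at least $1/5$, whatever points and however many scenarios are used (Theorem 3.4).
5. An uncertainty set in a locally convex space admits the rule on all Banach spaces if and only if it is compact (Theorem 3.7).

One case is left open. In ZFC alone, we do not decide the nonsmooth rule on spaces that have (C) and (S), lack ($\mathcal E'$), and have a dual ball that is not weak\* sequentially compact. Under PFA there are no such spaces.

We rely on Pol's dual description of (C) [18] and on the theorem of Martínez-Cervantes and Poveda [15] that (C) and ($\mathcal E'$) are equivalent under PFA. We also use convex versions of Arhangel'skiĭ's free sequences, as in [10, 15]. Our contribution is the connection with multiplier rules and the construction of the optimization problems that establish it. The main difficulty is that the uncertainty set must be sequentially compact even when $X^*$ has few weak\* convergent sequences.

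Section 2 contains preliminary facts on max functions and on convex sets in dual spaces. The optimality theorems are proved in Section 3, and Section 4 gives examples.

## 2. Preliminaries

Let $B$ be the closed unit ball of $X^*$. Unless stated otherwise, topological notions in $X^*$, including closures, refer to the weak\* topology. For $F\subset X$, we write $F^\perp$ for its annihilator. A set is *countably compact* if each of its sequences has a cluster point in it. A countably compact subset of $X^*$ is sequentially closed, and it is bounded by the uniform boundedness principle.

### 2.1. Max functions

We write $f^0(x;d)$ and $\partial f(x)$ for Clarke's generalized directional derivative and generalized gradient [4].

By an *uncertainty set* we mean a nonempty, convex, sequentially compact subset $\mathcal V$ of a Hausdorff locally convex space. The ambient space plays no role in the sufficient conditions below, and requiring it only strengthens the counterexamples. We call $\mathcal V$ *$\omega$-bounded* if each countable subset has compact closure in $\mathcal V$.

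**Definition 2.1.** A function $g:X\times\mathcal V\to\mathbb R$ is *admissible* if it is concave in $v$ and satisfies the assumptions of [13]:

- (A1) $g$ is upper semicontinuous.
- (A2) Near each point of $X$, the functions $g(\cdot,v)$ have a common Lipschitz constant.
- (A3) The one-sided derivative $g_x'(x,v;d)$ exists and equals $g_x^0(x,v;d)$.
- (A4) The map $(x,v)\mapsto\partial_xg(x,v)$ is weak\* upper semicontinuous.

It is *smooth* if, moreover, each $\partial_xg(x,v)$ is a singleton.

Given (A2), assumption (A4) says that the graph of $\partial_xg$ is closed. For an admissible $g$, put

$$\psi(x):=\max_{v\in\mathcal V}g(x,v),\qquad \mathcal V(x):=\{v\mid g(x,v)=\psi(x)\},\qquad \Gamma(x):=\bigcup_{v\in\mathcal V(x)}\partial_xg(x,v).$$

The function $\psi$ is locally Lipschitz, and $\mathcal V(x)$ is nonempty and closed. Theorem 2.4(iii) of [13] states that $\Gamma(x)=\partial\psi(x)$. The next lemma records what the arguments of Clarke and of [13] give in general.

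**Lemma 2.2.** *The set $\Gamma(x)$ is convex and countably compact, and $\overline{\Gamma(x)}=\partial\psi(x)$.*

*Proof.* Let $v,v'\in\mathcal V(x)$ and $w=\theta v+(1-\theta)v'$, where $0\le\theta\le1$. By concavity, $w\in\mathcal V(x)$ and
$$g(\cdot,w)\ge\theta g(\cdot,v)+(1-\theta)g(\cdot,v'),$$
with equality at $x$. Taking directional derivatives and using (A3), we get
$$\theta\,\partial_xg(x,v)+(1-\theta)\,\partial_xg(x,v')\subset\partial_xg(x,w).$$
So $\Gamma(x)$ is convex.

Let $\xi_k\in\partial_xg(x,v_k)$ with $v_k\in\mathcal V(x)$. Pass to a subsequence with $v_k\to v\in\mathcal V(x)$. This subsequence of $(\xi_k)$ has a cluster point, which lies in $\partial_xg(x,v)$ by (A4). So $\Gamma(x)$ is countably compact.

For $v\in\mathcal V(x)$ we have $g_x^0(x,v;d)=g_x'(x,v;d)\le\psi^0(x;d)$. Hence $\Gamma(x)\subset\partial\psi(x)$.

Conversely, fix $d$ and choose $x_k\to x$ and $t_k\downarrow0$ realizing the upper limit $\psi^0(x;d)$. Take $v_k\in\mathcal V(x_k+t_kd)$. We may assume that $v_k\to v$, and then $v\in\mathcal V(x)$ by (A1). Lebourg's mean value theorem gives $z_k\to x$ and $\xi_k\in\partial_xg(z_k,v_k)$ with
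$$\psi(x_k+t_kd)-\psi(x_k)\le g(x_k+t_kd,v_k)-g(x_k,v_k)=t_k\langle\xi_k,d\rangle .$$
Any cluster point $\xi$ of $(\xi_k)$ lies in $\Gamma(x)$ and satisfies $\langle\xi,d\rangle\ge\psi^0(x;d)$. Thus the compact convex sets $\overline{\Gamma(x)}$ and $\partial\psi(x)$ have the same support function. □

### 2.2. Convex sets in the dual space

We use two published results.

**Theorem 2.3.**

(i) (Pol [18]) *The space $X$ has (C) if and only if every point in the closure of a bounded set $S\subset X^*$ lies in the closed convex hull of a countable subset of $S$.*

(ii) (Martínez-Cervantes and Poveda [15]) *Under PFA, a Banach space has (C) if and only if it has ($\mathcal E'$).*

The next lemma moves a missing limit point to the centre of a sphere that carries the set.

**Lemma 2.4.** *Let $A\subset X^*$ be countably compact, with $0\in\overline A$.*

(i) *$A\cap F^\perp\ne\emptyset$ for every countable $F\subset X$.*

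(ii) *If $0\notin A$, there are $\rho>0$ and a countable $F\subset X$, containing a unit vector, such that the set $A':=A\cap F^\perp\cap\rho B$ satisfies*
$$0\in\overline{A'}\qquad\text{and}\qquad\|a\|=\rho\quad\text{for all }a\in A'.$$

*Proof.* (i) Write $F=\{x_1,x_2,\dots\}$. Choose $a_k\in A$ with $|\langle a_k,x_j\rangle|<1/k$ for $j\le k$, and take a cluster point in $A$.

(ii) For countable $F$, let $r(F):=\inf\{\|a\|\mid a\in A\cap F^\perp\}$. The infimum is attained at a cluster point of a minimizing sequence, since the norm is weak\* lower semicontinuous. Hence $r(F)>0$.

The function $r$ is bounded and increases with $F$. Taking a countable union, we find a countable $F$ at which $r$ attains its supremum $\rho$. We may add a unit vector to $F$. Every point of $A'$ then has norm $\rho$. For each finite $G\subset X$ we have $r(F\cup G)=\rho$, so $A'$ meets $G^\perp$. Therefore $0\in\overline{A'}$. □

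The following is a form of the convex free sequence construction (compare [10, 15]).

**Lemma 2.5.** *If $X$ lacks (C), there are a bounded family $(a_\alpha)_{\alpha<\omega_1}$ in $X^*$ and a family $(x_\alpha)_{\alpha<\omega_1}$ in $X$ such that*
$$\langle a_\beta,x_\alpha\rangle\ge1\quad(\beta<\alpha),\qquad\langle a_\beta,x_\alpha\rangle=0\quad(\beta\ge\alpha).\tag{2}$$

*Proof.* By Theorem 2.3(i) and a translation, there is a bounded set $S$ with $0\in\overline S$ such that
$$0\notin A:=\bigcup\{\overline{\operatorname{conv}}\,S_0\mid S_0\subset S\text{ countable}\}.$$
Every countable subset of $A$ lies in a compact convex subset of $A$. In particular, $A$ is countably compact.

Suppose that $a_\beta\in A$ and $x_\beta$ have been chosen for $\beta<\alpha$. Separating $0$ from a compact convex subset of $A$ containing these $a_\beta$, we obtain $x_\alpha$ with $\langle a_\beta,x_\alpha\rangle\ge1$ for all $\beta<\alpha$. By Lemma 2.4(i), we can then choose $a_\alpha\in A\cap\{x_\beta\mid\beta\le\alpha\}^\perp$. □

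## 3. Validity of the Lagrange multiplier rule

We say that *the rule holds on $X$* if, for every problem (RP) with $f$ locally Lipschitz and all $g_i$ admissible, (1) holds at every local minimizer $x^*$ for some $v_i\in\mathcal V_i(x^*)$. Restricted classes of constraints are treated in the same way.

The constraint qualification (ENMFCQ) of [13] asks for a direction $d$ such that $g_{ix}^0(x^*,v_i;d)<0$ whenever $\psi_i(x^*)=0$ and $v_i\in\mathcal V_i(x^*)$. If (1) and (ENMFCQ) hold, pairing with $d$ shows that $\lambda_0>0$.

### 3.1. Sufficient conditions

**Proposition 3.1.** *Let $x^*$ be a local minimizer of (RP), with admissible constraints. If every $\Gamma_i(x^*)$ is closed, then (1) holds. In any case, for each separable subspace $Y\subset X$, (1) holds with $Y^\perp$ added to the right-hand side of the inclusion.*

*Proof.* Apply Clarke's multiplier rule [4, Theorem 6.1.1] (see also [13, Theorem 3.2]) to the constraints $\psi_i\le0$. It gives $\lambda_i\ge0$ with sum one, $\xi_0\in\partial f(x^*)$ and $\xi_i\in\partial\psi_i(x^*)$ such that
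$$\sum_{i=0}^m\lambda_i\xi_i=0,\qquad\lambda_i\psi_i(x^*)=0\quad(i=1,\dots,m).$$
The first assertion follows from Lemma 2.2. For the second, apply Lemma 2.4(i) to $\Gamma_i(x^*)-\xi_i$ and a countable dense subset of $Y$. □

**Theorem 3.2.** *Let $g$ be admissible. Then $\Gamma(x)=\partial\psi(x)$ for all $x$ in each of the following cases:*

(i) *$\mathcal V$ is compact;*

(ii) *$X$ has ($\mathcal E'$);*

(iii) *$X$ has an equivalent norm whose dual norm is strictly convex;*

(iv) *$X$ has (C) and $\mathcal V$ is $\omega$-bounded;*

(v) *$X$ has (S) and $g$ is smooth.*

*Consequently, (1) holds at every local minimizer of (RP) if each constraint falls under one of these cases.*

*Proof.* By Lemma 2.2, it suffices to show that $\Gamma:=\Gamma(x)$ is closed.

(i) The image of the compact set $\mathcal V(x)$ under an upper semicontinuous compact-valued map is compact.

(ii) The set $\Gamma$ is bounded, convex and sequentially closed.

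(iii) Suppose that $\xi\in\overline\Gamma\setminus\Gamma$. Apply Lemma 2.4(ii) to $\Gamma-\xi$, using the given norm. The resulting set $A'$ is a convex subset of a sphere, so it is a single nonzero point. This contradicts $0\in\overline{A'}$.

(iv) Let $\xi\in\overline\Gamma$. By Theorem 2.3(i) and the convexity of $\Gamma$, the point $\xi$ lies in the closure of a countable set $\{\xi_k\}\subset\Gamma$. Choose $v_k\in\mathcal V(x)$ with $\xi_k\in\partial_xg(x,v_k)$. The closure $W$ of $\{v_k\}$ is a compact subset of $\mathcal V(x)$. As in (i), the set $\bigcup_{v\in W}\partial_xg(x,v)$ is compact, so it contains $\xi$.

(v) The convex set $\Gamma$ is a continuous image of $\mathcal V(x)$, so it is sequentially compact. □

Case (iii) covers all weakly compactly generated spaces, hence all separable and all reflexive spaces [9]. It can also be deduced from the results on countably compact sets in [16].

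### 3.2. Necessary conditions

We first turn a nonclosed convex set into an optimization problem.

**Lemma 3.3.** *Let $\mathcal V$ be an uncertainty set. Let $p:X\times\mathcal V\to\mathbb R$ be sublinear and uniformly Lipschitz in $x$, and continuous and affine in $v$. Put $A:=\bigcup_{v\in\mathcal V}\partial_xp(0,v)$, and suppose that*
$$0\in\overline A\setminus A,\qquad A\subset\{d\}^\perp\ \text{ for some unit vector }d.$$
*Choose $\zeta\in X^*$ with $\|\zeta\|=1$ and $\langle\zeta,d\rangle=-1$, and define*
$$f(x):=-\langle\zeta,x\rangle,\qquad g(x,v):=\langle\zeta,x\rangle+p(x,v).$$
*Then $g$ is admissible, $0$ is a global minimizer of (RP), and (ENMFCQ) holds at $0$. Moreover, for $a\in A$ and $\lambda_0,\lambda_1\ge0$ with sum one,*
$$\|-\lambda_0\zeta+\lambda_1(\zeta+a)\|\ge\tfrac15\min\{1,\|a\|\}>0.\tag{3}$$
*In particular, (1) fails at $0$, and $\Gamma(0)\ne\partial\psi(0)$.*

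*Proof.* The function $g$ is jointly continuous, and it is convex and uniformly Lipschitz in $x$. This gives (A1)–(A3). Assumption (A4) follows by passing to the limit along nets in the subgradient inequality.

Since $0\in\overline A$, we have $\max_vp(x,v)=\sup_{a\in A}\langle a,x\rangle\ge0$ for all $x$. So $f(x)\ge0=f(0)$ for every feasible $x$, and $0$ is feasible. Also $g_x^0(0,v;d)=g(d,v)=-1$ for all $v$, which gives (ENMFCQ).

Let $R$ be the left-hand side of (3). Put $s:=|\lambda_1-\lambda_0|$ and $c:=\min\{1,\|a\|\}$. Evaluation at $d$ gives $R\ge s$. Since $\lambda_1\ge(1-s)/2$, the triangle inequality gives
$$R\ge\lambda_1c-s\ge\frac c2-\frac{3s}2\ge\frac c2-\frac{3R}2 .$$
This proves (3). Finally, $\mathcal V(0)=\mathcal V$ and $\Gamma(0)=\zeta+A$, which is not closed. □

Let $\mathcal V_0$ be the set of Radon probability measures on the ordinal interval $[0,\omega_1]$ that give no mass to $\omega_1$, with the weak\* topology of $C[0,\omega_1]^*$. Every countable subset of $\mathcal V_0$ is carried by some $[0,\alpha]$ with $\alpha<\omega_1$. The probability measures on $[0,\alpha]$ form a compact metrizable set. Hence $\mathcal V_0$ is an $\omega$-bounded uncertainty set.

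**Theorem 3.4.** *Suppose that $X$ lacks (C). Then there is a problem (RP) with one admissible constraint $g:X\times\mathcal V_0\to\mathbb R$ and the following properties.*

(i) *The objective $f$ is a linear functional of norm one. The function $g$ is sublinear and $2$-Lipschitz in $x$, and continuous and affine in $v$.*

(ii) *The point $0$ is a global minimizer at which (ENMFCQ) holds.*

(iii) *If $\xi$ is any convex combination of elements of the sets $\partial_xg(x,v)$, with $x\in X$ and $v\in\mathcal V_0$, then*
$$\|\lambda_0f+\lambda_1\xi\|\ge1/5\qquad\text{for all }\lambda_0,\lambda_1\ge0\text{ with sum one}.$$

(iv) *If only countably many scenarios are imposed, the problem is unbounded below.*

*Proof.* **Construction of a chain.** Take $a_\alpha$ and $x_\alpha$ from Lemma 2.5. By compactness, there is a point
$$\bar a\in\bigcap_{\alpha<\omega_1}\overline{\{a_\beta\mid\beta\ge\alpha\}} .$$
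By (2), $\bar a$ annihilates every $x_\alpha$. Put
$$K_\alpha:=\overline{\operatorname{conv}}\{a_\beta\mid\beta\le\alpha\}-\bar a .$$
These compact convex sets increase with $\alpha$. None contains $0$, because $\langle\cdot,x_{\alpha+1}\rangle\ge1$ on $K_\alpha$. Their union has $0$ in its closure. It is countably compact, since each of its sequences lies in a single $K_\alpha$.

**Normalization.** Apply Lemma 2.4(ii) to this union, and let $d\in F$ be a unit vector. The compact convex sets
$$L_\alpha:=\rho^{-1}(K_\alpha\cap F^\perp\cap\rho B)$$
increase with $\alpha$. After discarding a countable initial segment and reindexing, we may assume that they are nonempty. Their union $A$ is convex, lies in the unit sphere and in $\{d\}^\perp$, and has $0$ in its closure.

Put $M_0:=L_0$ and $M_\alpha:=\overline{\bigcup_{\beta<\alpha}L_\beta}$ for $0<\alpha<\omega_1$. Then $M_\alpha\subset L_\alpha=M_{\alpha+1}$, so $\bigcup_\alpha M_\alpha=A$. At a limit ordinal $\alpha$, the set $M_\alpha$ is the closure of the union of its predecessors.

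**The problem.** Define
$$\sigma_\alpha(x):=\max_{a\in M_\alpha}\langle a,x\rangle\quad(\alpha<\omega_1),\qquad\sigma_{\omega_1}(x):=\sup_{\alpha<\omega_1}\sigma_\alpha(x).$$
For fixed $x$, the function $\alpha\mapsto\sigma_\alpha(x)$ is nondecreasing, and at each limit ordinal it equals the supremum of its earlier values. It is therefore continuous on $[0,\omega_1]$. Hence
$$p(x,v):=\int\sigma_\alpha(x)\,dv(\alpha)$$
is continuous and affine in $v\in\mathcal V_0$. It is sublinear and $1$-Lipschitz in $x$.

If $v$ is carried by $[0,\alpha]$, then $p(\cdot,v)\le\sigma_\alpha$, and so
$$\partial_xp(x,v)\subset\partial_xp(0,v)\subset M_\alpha\qquad\text{for all }x.$$
Also $\partial_xp(0,\delta_\alpha)=M_\alpha$. Thus Lemma 3.3 applies with the set $A$ above. Since $A$ is a convex subset of the unit sphere, the lemma yields (i)–(iii).

To prove (iv), let countably many scenarios be given, all carried by $[0,\alpha]$. As $0\notin M_\alpha$, there is $y$ with $\sigma_\alpha(y)\le-1$. Adding a multiple of $d$ to $y$ does not change $\sigma_\alpha(y)$, so we may assume that $\langle\zeta,y\rangle=1$. For every $t>0$, the point $ty$ satisfies the given constraints, and $f(ty)=-t$. □

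Part (iv) shows that the duality principle "primal worst equals dual best" of [1] also fails for this problem, with an infinite gap.

**Theorem 3.5.** *If $X$ lacks (S), there is a problem (RP) with one admissible constraint, linear in $x$, which satisfies (i)–(iii) of Theorem 3.4 with $\mathcal V_0$ replaced by another uncertainty set.*

*Proof.* After a translation, there is a sequentially compact convex set $A\subset X^*$ with $0\in\overline A\setminus A$. Take $A'$ and $\rho$ from Lemma 2.4(ii). The set $\mathcal V:=\rho^{-1}A'$ is convex and sequentially compact, because $A'$ is relatively closed in $A$. Apply Lemma 3.3 with $p(x,v):=\langle v,x\rangle$. □

### 3.3. Characterizations

**Theorem 3.6.** *Let $X$ be a Banach space.*

(i) *The rule holds on $X$ for smooth constraints if and only if $X$ has (S).*

(ii) *The following are equivalent: $X$ has (C); the rule holds on $X$ for all $\omega$-bounded uncertainty sets; the rule holds on $X$ for one constraint with uncertainty set $\mathcal V_0$.*

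(iii) *If $X$ has ($\mathcal E'$), the rule holds on $X$. If the rule holds on $X$, then $X$ has (C) and (S).*

(iv) *If $B$ is sequentially compact, the rule holds on $X$ if and only if $X$ has ($\mathcal E'$).*

(v) *Under PFA, the rule holds on $X$ if and only if $X$ has (C).*

*The same statements hold with the rule replaced by the formula $\Gamma(x)=\partial\psi(x)$.*

*Proof.* Statements (i)–(iii) follow from Theorems 3.2, 3.4 and 3.5. If $B$ is sequentially compact, so is every sequentially closed subset of $B$, and then (S) implies ($\mathcal E'$). This gives (iv). Statement (v) follows from (iii) and Theorem 2.3(ii). Finally, Theorem 3.2 proves the formula, and all the counterexamples violate it by Lemma 3.3. □

The dual ball of an Asplund space is sequentially compact, by the theorem of Hagler and Johnson [7, Chapter XIII]. So (iv) settles the question for Asplund spaces in ZFC.

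We now fix the uncertainty set and let the space vary.

**Theorem 3.7.** *Let $\mathcal V$ be an uncertainty set. The rule holds on every Banach space for constraints with uncertainty set $\mathcal V$ if and only if $\mathcal V$ is compact.*

*Proof.* Sufficiency is Theorem 3.2(i).

For necessity, let $E$ be the locally convex space containing $\mathcal V$. Let $X$ be the Banach space of continuous affine functions on $\mathcal V$ with the supremum norm; these functions are bounded by sequential compactness. Let $e:\mathcal V\to B$ be the evaluation map.

We claim that $\mathcal V$ is compact if $e(\mathcal V)$ is closed. Restrictions of elements of $E^*$ belong to $X$. Hence $e$ is injective, and $e^{-1}$ is continuous into the weak topology of $E$. So $\mathcal V$ is weakly compact, and therefore closed in the completion of $E$. Being sequentially compact, it is also totally bounded. This proves the claim.

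If $\mathcal V$ is not compact, we can thus choose $\xi\in\overline{e(\mathcal V)}\setminus e(\mathcal V)$. Apply Lemma 3.3 with $p(x,v):=x(v)-\langle\xi,x\rangle$ and with $d$ the constant function $1$. □

The proof of [13, Theorem 2.4(ii)] invokes only the following weaker form of (A4).

- (A4s) If $(x_k,v_k)\to(x,v)$, $\xi_k\in\partial_xg(x_k,v_k)$ and $\xi_k\to\xi$ along sequences, then $\xi\in\partial_xg(x,v)$.

With this reading, the subdifferential formula has a complete characterization in ZFC.

**Theorem 3.8.** *Replace (A4) by (A4s) in Definition 2.1. Then $\Gamma(x)=\partial\psi(x)$ for all admissible $g$ on $X$ and all $x$ if and only if $B$ is sequentially compact and $X$ has ($\mathcal E'$).*

*Proof.* If $B$ is sequentially compact, the cluster points in the proof of Lemma 2.2 can be taken to be limits of subsequences. So that lemma remains true, and ($\mathcal E'$) gives the formula.

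Conversely, assume the formula. Then $X$ has (S) by Theorem 3.6, so it remains to show that $B$ is sequentially compact. Suppose that a bounded sequence $(a_n)$ in $X^*$ has no convergent subsequence. Choose $b\in X^*$ and $u\in X$ with $\langle b,u\rangle=1$. Replacing $a_n$ by $a_n-\langle a_n,u\rangle b$, which creates no convergent subsequence, we may assume that $\langle a_n,u\rangle=0$.

Let $t_n:=4^{-n}$. Choose $C^2$ functions $\beta_n:[0,1]\to[0,1]$ that are supported in $(t_n/2,2t_n)$ and equal $1$ near $t_n$. Choose $\varepsilon_n\downarrow0$ with $\varepsilon_n|\beta_n''|\le1$. On $X\times[0,1]$, define
$$g(x,v):=2v\langle b,x\rangle-v^2+\sum_{n\ge1}\varepsilon_n\beta_n(v)\sin\frac{\langle a_n,x\rangle}{\varepsilon_n}.$$
The supports of the $\beta_n$ are disjoint. Hence $g$ is continuous, and it is $C^1$ and uniformly Lipschitz in $x$. It is concave in $v$, since $g_{vv}\le-1$ for $v>0$.

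The gradient $\nabla_xg$ is norm continuous where $v>0$. Along a sequence with $v_k\to0$, it has the form $2v_kb+c_ka_{n_k}$, with $|c_k|\le1$ and $n_k\to\infty$. If this sequence converges, then $c_k\to0$, because $(a_n)$ has no convergent subsequence. The limit is then $0=\nabla_xg(x,0)$. So (A4s) holds.

We have $g(0,v)=-v^2$, so $\Gamma(0)=\{0\}$. For $x$ near $t_nu$, the concave function $g(x,\cdot)$ is stationary at $v=\langle b,x\rangle$. For such $x$,
$$\psi(x)=\langle b,x\rangle^2+\varepsilon_n\sin(\langle a_n,x\rangle/\varepsilon_n).$$
Thus $\nabla\psi(t_nu)=2t_nb+a_n$, and every cluster point of $(a_n)$ lies in $\partial\psi(0)$. Some cluster point is nonzero, since $(a_n)$ does not converge. This contradicts the formula. □

## 4. Examples

The first example refutes Theorems 2.4(ii), 2.4(iii) and 3.3 of [13] by elementary means.

**Example 4.1.** Let $I$ be uncountable and $X:=\mathbb R\times\ell_1(I)$. Let $\mathcal V$ consist of the countably supported elements of $[0,1]^I$, with the product topology. This set is convex, and a diagonal argument shows that it is sequentially compact. Consider the problem
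$$\min\ -t-\sum_ix_i\qquad\text{subject to}\qquad t+\sum_iv_ix_i\le0\quad\text{for all }v\in\mathcal V.$$
The constraint function is admissible, and the robust constraint is $t+\sum_i\max\{x_i,0\}\le0$. So the origin is a global minimizer, and (ENMFCQ) holds with $d=(-1,0)$. Condition (1) would force $\lambda_0=\lambda_1$ and $v_i=1$ for all $i$. This $v$ is not in $\mathcal V$.

Passing to Asplund spaces does not repair the rule.

**Example 4.2.** On the Asplund space $C[0,\omega_1]$, consider the problem
$$\min\ -x(\omega_1)\qquad\text{subject to}\qquad\int x\,dv\le0\quad\text{for all }v\in\mathcal V_0.$$
By continuity, the feasible set is $\{x\le0\}$. So $0$ is a global minimizer, and (ENMFCQ) holds with $d\equiv-1$. Condition (1) would force $v=\delta_{\omega_1}\notin\mathcal V_0$.

The next example shows that the nonsmooth rule is strictly stronger than the smooth one.

**Example 4.3.** *If $Y$ is a separable Banach space, the rule holds on $Y^*$ if and only if $Y$ contains no copy of $\ell_1$.*

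Suppose that $Y$ contains no copy of $\ell_1$. By the Odell–Rosenthal theorem [7, Chapter XIII], the unit ball of $Y^{**}$ is a pointwise compact set of Baire-one functions on the unit ball of $Y^*$. By the Bourgain–Fremlin–Talagrand theorem [2], closures in such a set are given by limits of sequences. So $Y^*$ has ($\mathcal E'$).

Suppose that $Y$ contains $\ell_1$. Then $\ell_\infty$ is a quotient of $Y^*$. It contains $\ell_1(\omega_1)$, which lifts to a subspace of $Y^*$. In $\ell_1(\omega_1)$, the closed convex sets
$$\Big\{x\ge0\ \Big|\ \sum_\beta x_\beta=1,\ x_\beta=0\text{ for }\beta<\alpha\Big\},\qquad\alpha<\omega_1,$$
show that (C) fails. So $Y^*$ lacks (C).

In particular, the rule fails on $\ell_\infty$, on $L^\infty[0,1]$ and on the space of measures $C[0,1]^*$. In the duals of the first two spaces, weak\* convergent sequences converge weakly, by Grothendieck's theorem [7]. These two spaces therefore have (S), by the Eberlein–Šmulian theorem, and the rule holds on them for smooth constraints.

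Finally, we show that Theorem 3.6(v) needs an additional axiom. Consistent examples separating (C) from sequential properties of convex sets are due to Moore and to Brech; see the discussion in [14, 15]. We claim no novelty for the space below, a modification of Ostaszewski's space [17], but we include a proof of the exact properties needed.

**Example 4.4.** *Under $\diamondsuit$, there is an Asplund space with (C) on which the rule fails for a linear problem.*

The principle $\diamondsuit$ implies the continuum hypothesis. It also provides, for each countable limit ordinal $\lambda\ge\omega$, a cofinal set $S_\lambda\subset\lambda$ of order type $\omega$, such that every uncountable subset of $\omega_1$ contains some $S_\lambda$ [17].

Consider all pairs $((\nu_n),q)$, where $(\nu_n)$ is a sequence of probability vectors in $\ell_1(\omega_1)$ and $q\ge2$ is an integer. There are $\aleph_1$ of them. Assign to each pair its own countable limit ordinal $\lambda$, so large that all $\nu_n$ are carried by $\lambda$.

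**The space.** We construct locally compact Hausdorff topologies on the limit ordinals $\lambda\le\omega_1$. Each is an open subspace of the later ones, and all initial segments are open. Begin with $\omega$ discrete, and take unions at limits of limit ordinals.

Given the topology on a countable $\lambda$, partition $\lambda$ into compact open sets $U_0,U_1,\dots$. Each $U_k$ is bounded in $\lambda$, so $J:=\{k\mid U_k\cap S_\lambda\ne\emptyset\}$ is infinite.

If $((\nu_n),q)$ is assigned to $\lambda$, split $J$ into $q$ infinite parts. One of them, $J'$, satisfies $\nu_n(\bigcup_{k\in J'}U_k)\le1/q$ for infinitely many $n$. If no pair is assigned to $\lambda$, take any $J'\subset J$ with $J'$ and $J\setminus J'$ infinite.

Put $N_0:=\omega\setminus J'$, and partition $J'$ into infinite sets $N_1,N_2,\dots$. Give $\lambda+j$ the basic neighbourhoods
$$\{\lambda+j\}\cup\bigcup\{U_k\mid k\in N_j,\ k\ge l\},\qquad l<\omega.$$
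This defines the topology on $\lambda+\omega$.

Let $K=\omega_1\cup\{\infty\}$ be the one-point compactification of the resulting space. It is scattered, because initial segments are open. Hence $X:=C(K)$ is Asplund and $X^*=\ell_1(K)$ [6].

**The space $X$ lacks (S).** Let $P$ be the convex set of probability measures on $K$ with no mass at $\infty$. Suppose that $\nu_n\in P$ and $\nu_n\to\nu$. Given $q$, let $\lambda$ be the ordinal assigned to $((\nu_n),q)$. The clopen set $W:=\{\lambda\}\cup\bigcup_{k\in N_0}U_k$ satisfies $\nu_n(W)\ge1-1/q$ for infinitely many $n$. So $\nu(\{\infty\})\le1/q$.

As $q$ is arbitrary, $P$ is sequentially closed. It is therefore sequentially compact, since $X$ is Asplund. But $\delta_\infty\in\overline P\setminus P$. By Theorem 3.5, the rule fails for a linear problem.

**The space $K$ is countably tight.** We must show that each point in the closure of a set lies in the closure of a countable subset. Points of $\omega_1$ have countable neighbourhoods, so only $\infty$ needs attention.

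For limit $\mu$, every neighbourhood of $\mu+j$ contains infinitely many points of $S_\mu$. Induction on limit ordinals $\mu\ge\lambda$ therefore gives $[\lambda,\omega_1)\subset\overline{S_\lambda}$. Compact subsets of $\omega_1$ are countable, so $\infty\in\overline{S_\lambda}$. Since every uncountable subset of $\omega_1$ contains some $S_\lambda$, the claim follows.

**The space $X$ has (C).** This step goes back to Pol [18]. Suppose that (C) fails, and take $a_\alpha$ and $x_\alpha$ satisfying (2). There are an uncountable set $I\subset\omega_1$, integers $M,n\ge1$ and rationals $c_1,\dots,c_n$ such that, for every $\alpha\in I$,
$$\|x_\alpha\|\le M,\qquad\Big\|a_\alpha-\sum_{i=1}^nc_i\delta_{t_\alpha^i}\Big\|\le\frac1{4M}\quad\text{for some }t_\alpha=(t_\alpha^i)\in K^n.$$

Choose $t\in K^n$ in the closure of every tail $\{t_\beta\mid\beta\in I,\ \beta\ge\alpha\}$. Finite products of countably tight compact spaces are countably tight, by Malykhin's theorem [8, Problem 3.12.8]. So $t$ also lies in the closure of $\{t_\beta\mid\beta\in I,\ \beta<\alpha\}$ for some $\alpha\in I$. By (2) and continuity, the number $\sum_ic_ix_\alpha(t^i)$ is both at least $3/4$ and at most $1/4$, a contradiction.

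Combining this example with Theorem 3.6(v), we conclude that, provided PFA is consistent, the statement "the single-scenario rule holds on every Asplund space with property (C)" is independent of ZFC.

## References

[1] A. Beck and A. Ben-Tal, *Duality in robust optimization: primal worst equals dual best*, Oper. Res. Lett. **37** (2009), 1–6.

[2] J. Bourgain, D. H. Fremlin, and M. Talagrand, *Pointwise compact sets of Baire-measurable functions*, Amer. J. Math. **100** (1978), 845–886.

[3] T. D. Chuong, *Optimality and duality for robust multiobjective optimization problems*, Nonlinear Anal. **134** (2016), 127–143.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[5] H. H. Corson, *The weak topology of a Banach space*, Trans. Amer. Math. Soc. **101** (1961), 1–15.

[6] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

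[7] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[8] R. Engelking, *General Topology*, Heldermann, Berlin, 1989.

[9] M. Fabian, P. Habala, P. Hájek, V. Montesinos, and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[10] R. Frankiewicz, G. Plebanek, and C. Ryll-Nardzewski, *Between the Lindelöf property and countable tightness*, Proc. Amer. Math. Soc. **129** (2001), 97–103.

[11] L. Guo, J. J. Ye, and J. Zhang, *Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs*, arXiv:2303.01474.

[12] V. Jeyakumar, G. Y. Li, and G. M. Lee, *Robust duality for generalized convex programming problems under data uncertainty*, Nonlinear Anal. **75** (2012), 1362–1373.

[13] G. M. Lee and P. T. Sơn, *On nonsmooth optimality theorems for robust optimization problems*, Bull. Korean Math. Soc. **51** (2014), 287–301.

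[14] G. Martínez-Cervantes, *Banach spaces with weak\*-sequential dual balls*, Proc. Amer. Math. Soc. **145** (2017), 1825–1832.

[15] G. Martínez-Cervantes and A. Poveda, *On the property (C) of Corson and other sequential properties of Banach spaces*, J. Math. Anal. Appl. **527** (2023).

[16] J. Orihuela, R. J. Smith, and S. Troyanski, *Strictly convex norms and topology*, Proc. London Math. Soc. **104** (2012), 197–222.

[17] A. J. Ostaszewski, *On countably compact, perfectly normal spaces*, J. London Math. Soc. (2) **14** (1976), 505–516.

[18] R. Pol, *On a question of H. H. Corson and some related problems*, Fund. Math. **109** (1980), 143–154.
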